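# Global convergence of gradient methods with approximate optimal stepsizes for nearly quadratic convex problems of arbitrary condition number

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gradient methods of Barzilai–Borwein (BB) type are usually combined with a line search when the objective is not quadratic. We give conditions for their global convergence without line search that involve neither the condition number nor the dimension. Suppose that a convex function has a minimizer and that its Hessians lie between $A$ and $qA$, where $A$ is an arbitrary, unknown positive semidefinite matrix. From every starting point, the short BB method converges if $q<3/2$. The method GM_AOS of Liu, Liu and Dong converges if $q\le1.1$ with its published parameters, and if $q<4/3$ without its multi-step term. These methods can cycle for every $q>2$. For arbitrary $q$, every truncated approximate optimal stepsize from a convex quadratic secant model gives convergence after damping by a constant $\gamma\le 2/(q+4)$, and this bound is asymptotically sharp as $q\to\infty$. If the Hessian condition holds only on balls of a fixed radius, it suffices to bound the step length by a fixed fraction of that radius, provided that the gradient is Lipschitz continuous and the solution set is bounded. Under strong convexity we obtain $R$-linear rates with dimension-free constants.

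**KEYWORDS** Barzilai–Borwein method; approximate optimal stepsize; global convergence; Lyapunov function; Hessian stability

## 1. Introduction

We consider the minimization of a smooth convex function by gradient methods whose stepsizes are computed from secant information. The first such method is due to Barzilai and Borwein [1]. For strictly convex quadratics, Raydan [2] proved its convergence, Dai and Liao [3] proved an $R$-linear rate, and Li and Sun [4] obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number. Recently, Yang and Yuan determined the sharp asymptotic factor, with a local extension to nonquadratic functions [5], and studied Lyapunov functions for the quadratic dynamics [6].

Liu, Liu and Dong [7] introduced approximate optimal stepsizes, which minimize a model of the objective along the negative gradient. Their method GM_AOS uses a BFGS model and truncates the resulting stepsize by the two BB stepsizes. They proved convergence for strictly convex quadratics and suggested general unconstrained optimization as the natural field for such stepsizes. Further results for quadratics are given in [8].

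For nonquadratic functions the global theory relies on safeguards. Raydan [9] used a nonmonotone line search. Burdakov, Dai and Huang [10] showed that the BB method can cycle on a strongly convex function, and restored convergence by a sufficiently small bound on the step length. Malitsky and Mishchenko [11] and Zhou, Ma and Yang [12] avoid line searches by restricting the growth of the stepsizes, so their iterations differ from the BB method even on quadratics. Without safeguards, an elementary contraction argument gives global convergence when $\kappa<2$. We are not aware of an earlier global result in which the permitted relative variation of the Hessian is independent of $\kappa$.

In this paper we prove such a result. The relevant quantity is a number $q$ such that
$$A\preceq\nabla^2f(x)\preceq qA\quad\text{for all }x$$
for some positive semidefinite matrix $A$. This condition is invariant under linear changes of variables, and it holds with $q=1$ for every convex quadratic. The method does not need to know $A$. Conditions of this kind are used for Newton's method under the name of Hessian stability [13]. For positive definite $A$, Newton's method with a constant damping factor $\gamma$ converges when $\gamma<2/q$.

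We show that truncated approximate optimal stepsizes have asymptotically the same threshold, although gradient methods are not affine invariant. Whatever convex quadratic secant model is used, the method converges for $q\le2/\gamma-4$ and can cycle for $q\ge2/\gamma+4$. The short BB method and GM_AOS need no damping when $q$ is below an absolute constant. We then localize the argument and obtain an explicit bound on the step length that ensures global convergence. For logistic regression this bound depends only on the largest norm of a data vector.

The proofs use a Lyapunov function formed from a squared distance and squared step lengths, a form also used in [11,12]. The new ingredient is an inequality that bounds the lengths of the steps by the decreases predicted by one-dimensional secant models.

Section 2 describes the methods and the assumptions. Section 3 contains the convergence theorems, and Section 4 gives examples of cycling. The last section discusses what remains open.

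## 2. Approximate optimal stepsizes for nonquadratic functions

Consider
$$\min_{x\in\mathbb R^n}f(x),\tag{2.1}$$
where $f$ is convex, has a minimizer, and has an $L$-Lipschitz gradient $g$. Let $f^*$ be the minimum value. The iteration is
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=g(x_k).\tag{2.2}$$
We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $s_{-1}=y_{-1}=0$ and $a_+=\max\{a,0\}$. All norms are Euclidean.

**Definition 2.1:** Let $q\ge1$. The function $f$ is **$q$-quadratic** on a convex set $\Omega$ if there is a symmetric matrix $A\succeq0$ with the following property: for all $x,x'\in\Omega$ there is a symmetric matrix $H$ such that
$$g(x)-g(x')=H(x-x'),\qquad A\preceq H\preceq qA.$$

This holds if $f\in C^2$ and $A\preceq\nabla^2f\preceq qA$ on $\Omega$, since $H$ can be taken as the mean Hessian on the segment. For example, $f(x)=\sum_i\varphi_i(a_i^Tx)-b^Tx$ with $1\le\varphi_i''\le q$ is $q$-quadratic for any vectors $a_i$.

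For $k\ge1$ the long and short BB stepsizes are
$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}\ge\frac1L .$$
Let $B_k$ be **any** symmetric positive semidefinite matrix with $B_ks_{k-1}=y_{k-1}$. Following [7], we minimize the model $f(x_k)-\alpha\|g_k\|^2+\frac12\alpha^2g_k^TB_kg_k$ and truncate the result:
$$\widehat\alpha_k=\frac{\|g_k\|^2}{g_k^TB_kg_k}\in(0,\infty],\qquad \alpha_k^{AOS}=\min\left\{\alpha_k^{BB_1},\max\{\widehat\alpha_k,\alpha_k^{BB_2}\}\right\}.\tag{2.3}$$
We study the stepsizes
$$\alpha_k=\gamma\min\left\{\alpha_k^{AOS},\frac{\Delta}{\|g_k\|}\right\},\qquad 0<\gamma\le1,\quad 0<\Delta\le\infty.\tag{2.4}$$
The bound $\Delta$ is the stabilization of [10]. The first stepsize $\alpha_0>0$ is arbitrary subject to $\|s_0\|\le\gamma\Delta$. The choice $\gamma=1$, $\Delta=\infty$ gives the unmodified method.

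GM_AOS [7] uses
$$B_k=\lambda_k\left(I-\frac{s_{k-1}s_{k-1}^T}{\|s_{k-1}\|^2}\right)+\frac{y_{k-1}y_{k-1}^T}{s_{k-1}^Ty_{k-1}},\tag{2.5}$$
$$\lambda_k=(1-\mu_k)\frac{r^Tw}{\|r\|^2}+\mu_k\frac{\|w\|^2}{r^Tw},\qquad r=s_{k-1}-\xi_{k-1}s_{k-2},\quad w=y_{k-1}-\xi_{k-1}y_{k-2},\tag{2.6}$$
where $\mu_k\in[0,1]$. The published parameters are $\xi_k=0.1$ and $\mu_k=0.2$. If $r^Tw\le0$, we allow any $\lambda_k\ge0$. The short BB stepsize is also of the form (2.3), because it results from (2.5) for large $\lambda_k$; see (3.4) below.

We treat the four cases of Table 1. The constants $\sigma,\theta,c,d$ are used only in the analysis.

**Table 1.** Methods and conditions on $q$.

| Case | Method | Condition | $\sigma$ | $\theta$ | $c$ | $d$ |
|---|---|---|---|---|---|---|
| I | any $B_k$, $0<\gamma\le1$ | $q<2/\theta$ | $\gamma$ | $\gamma(1+2\gamma-\gamma^2)$ | $0$ | $0$ |
| II | short BB, $\gamma=1$ | $q<3/2$ | $1$ | $1$ | $1/4$ | $0$ |
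| III | GM_AOS, $\xi_k=0$, $\gamma=1$ | $q<4/3$ | $9/8$ | $3/2$ | $0$ | $0$ |
| IV | GM_AOS, $\lvert\xi_k\rvert\le0.1$, $\gamma=1$ | $q\le1.1$ | $5/4$ | $13/8$ | $0$ | $1/10$ |

In Case I we have $\theta\le2\gamma$ and $2/\theta>2/\gamma-4$. The condition therefore holds if $\gamma<1/q$, and also if $\gamma\le2/(q+4)$. In every case $\gamma\le\sigma\le\theta$ and
$$\varepsilon:=\frac13\left(2-\frac{\theta q}{1-c-d}\right)>0.\tag{2.7}$$

**Assumption 2.1:** The method and $q$ satisfy one row of Table 1, and $f$ is $q$-quadratic on every closed ball of radius $9\Delta$. The matrix $A$ may depend on the ball. For $\Delta=\infty$ the ball is $\mathbb R^n$.

**Remark:** Under Assumption 2.1 the stepsizes are well defined. Suppose that $g_k\ne0$ and $s_k^Ty_k=0$. Then $As_k=0$ for the ball centred at $x_k$, so inside this ball $g$ is constant on the line $x_k+\mathbb Rs_k$. The same reasoning in overlapping balls shows that $g=g_k$ on the whole line. Then $f$ is unbounded below, which is a contradiction. If some $g_k$ vanishes, we continue the sequence with zero steps.

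## 3. Convergence analysis

Assumption 2.1 holds throughout this section. We first compare two consecutive steps. Fix $k\ge1$ with $g_k\ne0$, write $s=s_{k-1}$ and $y=y_{k-1}$, and set
$$\beta=\frac{s^Ty}{\|s\|^2},\qquad z=\frac1{\beta\alpha_{k-1}}>0,\qquad \tau=z-1,\qquad \psi=\frac{\beta\alpha_k}{\gamma}\in(0,1].$$
Decompose $y=\beta s+y^\perp$ with $s^Ty^\perp=0$, and let $v=\|y^\perp\|^2/(\beta\|s\|)^2$. Then
$$g_{k-1}=-\beta zs,\qquad g_k=-\beta\tau s+y^\perp,\qquad \alpha_k^{BB_2}=\frac1{\beta(1+v)}.\tag{3.1}$$
Consequently,
$$\frac{\|s_k\|^2}{\|s\|^2}=\gamma^2\psi^2(\tau^2+v)=\gamma^2(\psi\tau^2+G),\qquad G:=\psi^2v-\psi(1-\psi)\tau^2.\tag{3.2}$$

By the Cauchy–Schwarz inequality, $B_k-yy^T/s^Ty$ is positive semidefinite, and it annihilates $s$. Hence
$$g_k^TB_kg_k=\frac{(g_k^Ty)^2}{s^Ty}+\ell\beta\|y^\perp\|^2\tag{3.3}$$
for some $\ell\ge0$. For the matrix (2.5) we take $\ell=\lambda_k/\beta$. Put $N=\tau^2+v>0$ and $\omega=v/N\in[0,1]$. Since $(1+v)N-(v-\tau)^2=vz^2$, we obtain
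$$\frac1{\beta\widehat\alpha_k}=\frac{(v-\tau)^2+\ell v}{N}=1+v-(z^2-\ell)\omega.\tag{3.4}$$
In particular, $\alpha_k^{AOS}=\alpha_k^{BB_2}$ whenever $\ell\ge z^2$. In Case II we take $\ell=z^2$.

**Lemma 3.1:** *We have*
$$\psi v\le1-\psi+\psi\omega(z^2-\ell)_+,\tag{3.5}$$
$$G\le\psi(1-\psi)(1-\tau^2)+\psi^2(z^2-\ell)_+.\tag{3.6}$$
*If $\tau\ge0$ and $t=\psi\tau$, then also*
$$G\le1+2t\qquad\text{and}\qquad G\le(1-\ell)_++\max\left\{2t,\tfrac14+\tfrac32t\right\}.\tag{3.7}$$

***Proof*:** By (2.3), (2.4) and (3.4), $1/\psi\ge1+v-(z^2-\ell)_+\omega$. This is (3.5). Substituting it into the definition of $G$ and using $\omega\le1$ gives (3.6).

Let $\tau\ge0$ and $\eta=(1-\ell)_+\le1$. We have $(z^2-\ell)_+\le\tau^2+2\tau+\eta$, $v=N\omega$ and $\tau^2=N(1-\omega)$. Thus (3.5) implies
$$\psi N\omega^2\le1-\psi+\omega(2t+\eta).$$
We may assume $G>0$. Since $G=\psi N(\omega-1+\psi)$, the number $\nu=(1-\psi)/\omega$ lies in $[0,1)$, and
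$$G=(1-\nu)\psi N\omega\le(1-\nu)(\nu+2t+\eta).$$
The first bound in (3.7) follows from $\eta\le1$. For the second, note that $(1-\nu)(\nu+2t)$ is at most $2t$ if $t\ge\frac12$. If $t\le\frac12$, it is at most $(\frac12+t)^2\le\frac14+\frac32t$. □

**Lemma 3.2:** *Let $R=\|s_{k-2}\|/\|s\|$. In each case of Table 1,*
$$\frac{\|s_k\|^2}{\|s\|^2}\le\sigma\gamma\psi\tau^2+\max\{(\theta-\sigma)z,\ \theta z-1\}+c+dR^2.\tag{3.8}$$

***Proof*:** We use (3.2). When $\tau\ge0$, we also use $t\le\tau$ and $t^2\le\psi\tau^2$.

*Case I.* If $z\le1$, then $1-\tau^2\le2z$, so (3.6) gives $G\le z\psi(2-\psi)\le z$. If $z\ge1$, then (3.7) gives $G\le2z-1$. For $z\le1/\gamma$ it follows that
$$\gamma^2G\le\gamma^2(2-\gamma)z=(\theta-\sigma)z.$$
For $z\ge1/\gamma$ we use
$$\theta z-1-\gamma^2(2z-1)=(1-\gamma^2)(\gamma z-1)\ge0.$$

*Case II.* Here (3.6) gives $G\le1/4$.

*Case III.* By (2.6) and the Cauchy–Schwarz inequality, $\ell\ge1$. Let $z\le1$ and $u=-\tau=1-z$. The inequality $(u-\frac12)(1-u)\le u^2/8$ is equivalent to $(3u-2)^2\ge0$. Therefore
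$$\psi(1-\psi)(1-\tau^2)=\psi(1-\psi)\left[\tfrac32z+(u-\tfrac12)z\right]\le\tfrac38z+\tfrac18\psi\tau^2.\tag{3.9}$$
Together with (3.6), this proves (3.8) for $z\le1$. For $z\ge1$, (3.7) and $(t-2)^2\ge0$ give
$$G\le\tfrac12+\tfrac32t+\tfrac18t^2\le\tfrac32z-1+\tfrac18\psi\tau^2.$$

*Case IV.* We first prove that
$$\ell\ge\tfrac34-\tfrac18z-\tfrac1{10}R^2.\tag{3.10}$$
For $k=1$ we have $\ell\ge1$, so let $k\ge2$. Since $\alpha_{k-1}\le\alpha_{k-1}^{BB_1}$,
$$s_{k-2}^Ty_{k-2}\le\|s_{k-2}\|^2/\alpha_{k-1}=zR^2s^Ty.$$
On the ball centred at $x_{k-1}$, write $y=Hs$ and $y_{k-2}=H's_{k-2}$ as in Definition 2.1. Then $H\preceq qH'$ and $H'\preceq qH$. By the Cauchy–Schwarz inequality, both $|s^Ty_{k-2}|$ and $|s_{k-2}^Ty|$ are at most $R\sqrt{qz}\,s^Ty$. With $\rho=R/10$ we get
$$r^Tw\ge(1-2\rho\sqrt{qz})\,s^Ty,\qquad \|r\|\le(1+\rho)\|s\|.$$
We always have $\lambda_k\ge0$, and $\lambda_k\ge r^Tw/\|r\|^2$ if $r^Tw>0$. Setting $h=(1+\rho)^{-2}$, we obtain
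$$\ell\ge h-2h\rho\sqrt{qz}\ge h-\tfrac18z-8.8h^2\rho^2.$$
It remains to check that $h+(10-8.8h^2)\rho^2\ge\frac34$. This is clear for $h\ge\frac34$. Otherwise $10-8.8h^2\ge4$. Since $2\rho\ge1-h$, the left side is then at least $h+(1-h)^2\ge\frac34$. This proves (3.10).

If $z\le\frac45$, then (3.10) gives $(z^2-\ell)_+\le R^2/10$, and (3.8) follows from (3.6) and (3.9).

If $\frac45\le z\le1$, then (3.6) gives
$$G-\tfrac1{10}R^2\le\tfrac14+\left(z^2+\tfrac18z-\tfrac34\right)_+\le\tfrac{13}8z-1.$$
The last inequality holds at both endpoints, and hence on the interval by convexity.

If $z\ge1$, then $(1-\ell)_+\le\frac38+\frac18\tau+\frac1{10}R^2$. The maximum in (3.7) is at most $\frac14+\frac32t+\frac14t^2$. Hence
$$G\le\tfrac{13}8z-1+\tfrac14\psi\tau^2+\tfrac1{10}R^2,$$
which completes the proof. □

We now construct the Lyapunov function. Call a point $p_j$ **admissible** for $x_j$ if
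$$\|x_j-p_j\|\le9\Delta\qquad\text{and}\qquad g(p_j)^T(x_j-p_j)\ge6\Delta\|g(p_j)\|.\tag{3.11}$$
For $\Delta=\infty$ this means that $p_j$ is a minimizer. Given an admissible point, define
$$\delta_j=\|x_j-p_j\|,\quad X_j=\alpha_jg_j^T(x_j-p_j),\quad Y_j=\|s_j\|^2,\quad D_j=(Y_j-\sigma qX_j)_+,$$
$$V_j=\delta_j^2+\frac{1+\varepsilon}{1-c-d}\,(D_j+dY_{j-1}).$$
Monotonicity of $g$ and (3.11) give $X_j\ge0$. Since $\varepsilon\le2/3$ and $c+d\le1/4$,
$$\delta_j^2\le V_j\le\delta_j^2+3Y_j+Y_{j-1}.\tag{3.12}$$

**Lemma 3.3:** *Let $k\ge1$. Suppose that $p_{k-1}$ and $p_k$ are admissible for $x_{k-1}$ and $x_k$, respectively, and that $\|x_k-p_k\|\le\|x_k-p_{k-1}\|$. Then*
$$V_k\le V_{k-1}-\varepsilon(X_{k-1}+Y_{k-1}).\tag{3.13}$$

***Proof*:** Put $Z_j=qX_j$. We claim that
$$D_k\le D_{k-1}+\theta Z_{k-1}-(1-c)Y_{k-1}+dY_{k-2}.\tag{3.14}$$
The right side is nonnegative, because
$$D_{k-1}+\theta Z_{k-1}-Y_{k-1}=\max\{(\theta-\sigma)Z_{k-1},\ \theta Z_{k-1}-Y_{k-1}\}.\tag{3.15}$$
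So we may assume $g_k\ne0$, and it suffices to bound $Y_k-\sigma Z_k$.

Let $j\in\{k-1,k\}$ and $e=x_j-p_j$. On the ball centred at $x_j$, write $g_j-g(p_j)=He$. Then $s^THs\le q\,s^TAs\le q\,s^Ty$. Hence, for every real $a$,
$$-2a\,e^THs\le q\,e^THe+a^2s^Ty.$$
If $|a|\|s\|\le3\Delta$, then (3.11) also gives $-2a\,g(p_j)^Ts\le q\,g(p_j)^Te$. Adding these inequalities, we find
$$-2a\,g_j^Ts-a^2s^Ty\le q\,g_j^T(x_j-p_j)\qquad\text{whenever }|a|\|s\|\le3\Delta.\tag{3.16}$$

Suppose first that $z\|s\|\le3\Delta$, which is always true for $\Delta=\infty$. Then also $|\tau|\|s\|\le3\Delta$. Apply (3.16) with $(j,a)=(k-1,z)$ and with $(j,a)=(k,\tau)$. By (3.1),
$$Z_{k-1}\ge zY_{k-1},\qquad Z_k\ge\gamma\psi\tau^2Y_{k-1}.$$
Now (3.8) and (3.15) give (3.14).

Suppose next that $z\|s\|>3\Delta$. Since $\|s\|\le\gamma\Delta$, we have $\tau\|s\|>2\Delta$. Apply (3.16) with $(j,a)=(k-1,3\Delta/\|s\|)$ and with $(j,a)=(k,2\Delta/\|s\|)$. This gives
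$$Z_{k-1}\ge3\Delta\|s\|,\qquad Z_k\ge2\gamma\Delta\psi\tau\|s\|.$$
By (3.5), $\psi^2v\le\frac14+\psi^2z^2$, so $\psi\sqrt{\tau^2+v}\le2\psi\tau+\frac32$. Therefore
$$Y_k\le\gamma\Delta\|s_k\|\le\gamma^2\Delta\left(2\psi\tau+\tfrac32\right)\|s\|\le\gamma Z_k+\tfrac\gamma2Z_{k-1}.$$
Also $Y_{k-1}\le\gamma Z_{k-1}/3$. Since $\gamma\le\sigma\le\theta$, we obtain $D_k+Y_{k-1}\le\theta Z_{k-1}$, which again implies (3.14).

Finally, set $W_j=(D_j+dY_{j-1})/(1-c-d)$. By (3.14), (2.7) and (2.2),
$$W_k\le W_{k-1}+(2-3\varepsilon)X_{k-1}-Y_{k-1},\qquad \delta_k^2\le\delta_{k-1}^2-2X_{k-1}+Y_{k-1}.$$
Multiply the first inequality by $1+\varepsilon$ and add the second. Since $(1+\varepsilon)(2-3\varepsilon)\le2-\varepsilon$, this yields (3.13). □

**Theorem 3.1:** *Let $f$ in (2.1) be $q$-quadratic on $\mathbb R^n$, let $\Delta=\infty$, and let one row of Table 1 hold. For arbitrary $x_0$ and $\alpha_0>0$, the sequence $\{x_k\}$ converges to a minimizer. For every minimizer $x^*$, with $E_0=\|x_0-x^*\|^2+3\|s_0\|^2$,*
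$$\sup_k\|x_k-x^*\|^2\le E_0,\qquad \sum_{k\ge1}\bigl(f(x_k)-f^*\bigr)\le\frac{LE_0}{\gamma\varepsilon}.\tag{3.17}$$
*If $f$ is also $m$-strongly convex and $\kappa=L/m$, then*
$$\|x_k-x^*\|^2\le\left(1+\frac{\gamma\varepsilon}{3\kappa}\right)^{-\lfloor k/2\rfloor}E_0.\tag{3.18}$$

***Proof*:** Apply Lemma 3.3 with $p_k=x^*$ for all $k$. By (3.12), $V_k\le V_0\le E_0$ and $\sum_k(X_k+Y_k)\le E_0/\varepsilon$. For $k\ge1$ we have $\alpha_k\ge\gamma/L$, so convexity gives $X_k\ge\gamma(f(x_k)-f^*)/L$. This proves (3.17).

The sequence is bounded and $f(x_k)\to f^*$, so it has a cluster point $\bar x$ that is a minimizer. Take $x^*=\bar x$. Since $Y_k\to0$, (3.12) shows that a subsequence of the nonincreasing sequence $\{V_k\}$ tends to zero. Hence $x_k\to\bar x$.

Under strong convexity, $X_k\ge\gamma\delta_k^2/\kappa$ for $k\ge1$. By (3.12) and (3.13),
$$V_{k-1}-V_{k+1}\ge\varepsilon(X_k+Y_k+Y_{k-1})\ge\frac{\gamma\varepsilon}{3\kappa}V_k\ge\frac{\gamma\varepsilon}{3\kappa}V_{k+1},\tag{3.19}$$
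which proves (3.18). □

**Remark:** The quadratic analysis in [7] uses only that $\alpha_k\in[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. This inclusion alone does not imply (3.17). Take $f(x)=\frac12x^T\mathrm{diag}(1,\kappa)x$ and $x_0=(1,\kappa^{-3/2})^T$, and let an exact line search step be followed by a long BB step. Both stepsizes equal $(1+1/\kappa)/2$, so $\|x_2\|\ge(\kappa-1)^2/(4\kappa^{3/2})$, while $E_0$ stays bounded as $\kappa\to\infty$. The term $(g_k^Ty)^2/s^Ty$ in (3.3) is what excludes such a step for approximate optimal stepsizes.

We next treat functions that are nearly quadratic only locally. The iterates are now compared with nearby level sets.

**Theorem 3.2:** *Let Assumption 2.1 hold with $\Delta<\infty$, and let the solution set of (2.1) be bounded. From every $x_0$, the sequence $\{x_k\}$ converges to a minimizer, and the bound $\Delta$ in (2.4) is active only finitely often.*

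*If $f$ is also $m$-strongly convex, put $\kappa=L/m$ and $\bar R=\sqrt{2(f(x_0)-f^*)/m}$. Then, for $0<\eta\le\Delta/2$, we have $\|x_k-x^*\|\le\eta$ whenever*
$$k\ge C\left(\frac{\bar R}\Delta+\kappa\log\frac{\bar R+\Delta}{\eta}\right),\tag{3.20}$$
*where $C$ depends only on $\gamma$ and $\varepsilon$.*

***Proof*:** We divide the iteration into phases, starting with $k_0=0$. At the beginning $k_i$ of phase $i$, put
$$t_i=\min\{f(x):\|x-x_{k_i}\|\le8\Delta\},\qquad S_i=\{x:f(x)\le t_i\}.$$
If $t_i=f^*$, the phase is final, and $p_k$ is a fixed minimizer within distance $8\Delta$ of $x_{k_i}$. If $t_i>f^*$, then $p_k$ is the projection of $x_k$ onto $S_i$, and $\delta_{k_i}=8\Delta$. Such a phase ends at the first index $k_{i+1}$ with $\delta_{k_{i+1}}\le7\Delta$.

*Admissibility.* Steps have length at most $\Delta$. In a nonfinal phase we therefore have $\delta_k>6\Delta$, including at the last index. Moreover, $f(p_k)=t_i$ and $x_k-p_k$ is a positive multiple of $g(p_k)$. Hence the second condition in (3.11) holds in both kinds of phase.

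By (3.12), $V_{k_i}\le68\Delta^2$. If $p_k$ is admissible and $V_k\le68\Delta^2$, then
$$\delta_{k+1}^2\le\delta_k^2-2X_k+Y_k\le69\Delta^2.$$
So $p_{k+1}$ is admissible and Lemma 3.3 applies. By induction, (3.13) holds throughout the phase, and
$$\sum_{k\text{ in the phase}}(X_k+Y_k)\le68\Delta^2/\varepsilon.\tag{3.21}$$
Each step $k\ge1$ with $g_k\neq0$ satisfies $Y_k=\gamma^2\Delta^2$ or $\alpha_k\ge\gamma/L$.

*Nonfinal phases.* The level sets are compact because the solution set is bounded. Let $\varrho_i$ be the largest distance from a point of $S_i$ to the solution set. By convexity, $\|g(p_k)\|\ge(t_i-f^*)/\varrho_i$, and so
$$X_k\ge6\Delta\alpha_k(t_i-f^*)/\varrho_i.$$
Thus (3.21) forces the phase to end.

At its end, move from $p_{k_{i+1}}$ towards the nearest minimizer by the distance $\Delta$, stopping if the minimizer is reached. The resulting point is within $8\Delta$ of $x_{k_{i+1}}$. By convexity,
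$$t_{i+1}-f^*\le(1-\Delta/\varrho_i)_+(t_i-f^*).\tag{3.22}$$
Suppose that there were infinitely many phases. Since $\varrho_i\le\varrho_0$, we would have $t_i\to f^*$, and hence $\varrho_i\to0$ by compactness. Then (3.22) would give $t_{i+1}=f^*$ for some $i$, a contradiction.

*The final phase.* By (3.21), $Y_k\to0$, the bound $\Delta$ is eventually inactive, and $f(x_k)\to f^*$. Let $\bar x$ be a cluster point. Repeat the admissibility argument with $p_k=\bar x$, starting at indices where $\|x_k-\bar x\|$, $Y_k$ and $Y_{k-1}$ are arbitrarily small. It shows that $x_k\to\bar x$.

*Strong convexity.* Put $R_i=\sqrt{2(t_i-f^*)/m}$. Then $\varrho_i\le R_i\le\bar R$, and (3.22) gives $R_{i+1}\le(R_i-\Delta/2)_+$. In a nonfinal phase, $\|g(p_k)\|\ge mR_i/2$, so
$$X_k\ge\alpha_k\left(m\delta_k^2+\delta_k\|g(p_k)\|\right)\ge3\alpha_km\Delta(R_i+\Delta).$$
By (3.21), the phase has $O(1+\kappa\Delta/(R_i+\Delta))$ steps. The nonfinal phases together therefore have
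$$O\bigl(\bar R/\Delta+\kappa\log(2+\bar R/\Delta)\bigr)$$
steps.

In the final phase, each step $k\ge1$ satisfies $X_k\ge\gamma\delta_k^2/\kappa$ or $Y_k=\gamma^2\Delta^2\ge\gamma^2V_k/68$. Hence (3.19) holds with $\gamma/3$ replaced by $\gamma^2/68$. A further $O(\kappa\log(\Delta/\eta))$ steps give $V_k\le\eta^2$, which proves (3.20). □

**Corollary 3.1:** *Let $f\in C^2$ in (2.1) have a bounded solution set, and suppose that, for some $M>0$,*
$$\nabla^2f(x')\preceq e^{M\|x-x'\|}\nabla^2f(x)\quad\text{for all }x,x'.\tag{3.23}$$
*Consider the short BB method or GM_AOS with $|\xi_k|\le0.1$, and let $\gamma=1$.*

*(i) With $\Delta=1/(200M)$, the conclusions of Theorem 3.2 hold.*

*(ii) There is an absolute constant $c_0>0$ such that the unmodified method converges whenever $E_0\le c_0/M^2$ for some minimizer $x^*$.*

***Proof*:** On a ball of radius $9\Delta$, the function is $q$-quadratic with $q=e^{18M\Delta}<1.1$. This proves (i). If $E_0<\varepsilon\Delta^2$, the admissibility argument applies with $p_k=x^*$ from $k=0$ and gives $\sum_kY_k<\Delta^2$. The bound $\Delta$ is then never active, which proves (ii). □

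**Remark:** Condition (3.23) holds for quasi-self-concordant functions [14,15]. For logistic regression with data vectors $a_i$, with or without a ridge term, one can take $M=\max_i\|a_i\|$. For an $m$-strongly convex function with $\Lambda$-Lipschitz Hessian, one can take $M=\Lambda/m$. In the latter case, (ii) gives a convergence ball whose radius has the classical order $m/\Lambda$ of Newton's method, independently of $L$.

## 4. Examples of cycling

In this section $\Delta=\infty$. The first example shows that the condition in Case I is sharp up to an additive constant. It is a damped version of the cycle in [10].

**Theorem 4.1:** *Let $0<\gamma\le1$ and $q\ge2/\gamma+4$. There are a strongly convex $q$-quadratic function on $\mathbb R$ and initial data $x_0,\alpha_0$ for which (2.2)–(2.4) generates a nonconstant periodic sequence.*

***Proof*:** In one dimension $\alpha_k^{AOS}=s_{k-1}/y_{k-1}$ for every model. For $a>0$ put $q'=(2+a)/\gamma$ and define
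$$g(x)=\begin{cases}q'x,&|x|\le1,\\ x+(q'-1)\operatorname{sign}x,&|x|>1.\end{cases}$$
Take $x_0=1+a$, and choose $\alpha_0$ so that $x_1=1$. Then $x_2=1-\gamma q'=-x_0$. Moreover, $x_3=-x_1$ precisely when
$$a=\gamma(2+a)\frac{q'+a}{2q'+a}.$$
At $a=0$ the right side is positive. At $a=4\gamma$ we have $a<q'$ and $2+a\le6$, so the right side is less than $4\gamma$. Hence there is a root $a\in(0,4\gamma)$, and then $q'<2/\gamma+4\le q$. Since $g$ is odd, the sequence has period four. □

For the undamped methods, two variables give a stronger bound.

**Theorem 4.2:** *Let $\gamma=1$ and $q>2$. Consider the short BB method, or GM_AOS with constant parameters $|\xi|\le0.1$ and $\mu\in[0,1]$. There are a strongly convex $q$-quadratic function $f\in C^\infty(\mathbb R^2)$ and initial data for which the method generates a nonconstant periodic sequence.*

***Proof*:** We prescribe the gradients first and construct $f$ afterwards. Fix a large number $J$ and let $a\in[1,2]$. The symbol $o(1)$ refers to $b\to\infty$, uniformly in $a$. Take $\alpha_0=1$ and
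$$g_0=(1,0),\quad g_1=(-a_1,-b),\quad g_2=(-a_2,Jb),\quad g_3=(-a_3,0),\quad g_4=(-a_4,0).$$
Here $a_1=a$ and $a_{k+1}=(1-\alpha_k)a_k$, where $\alpha_k$ is computed by the method from these data and $s_k=-\alpha_kg_k$.

*The stepsizes.* At $k=1$ we have $z=1/(1+a)\le\frac12$, and $\ell\ge1$ for GM_AOS. By (3.4), each of the methods takes
$$\alpha_1=\alpha_1^{BB_2}=\frac{1+a}{(1+a)^2+b^2}.$$
With $K=(J+1)/\alpha_1$ we have
$$y_1=\mathrm{diag}(1,K)s_1,\qquad y_2=\mathrm{diag}(1,1/\alpha_2)s_2,\qquad y_3=s_3.$$
Both BB stepsizes equal $(1+o(1))/K$ at $k=2$, and then also at $k=3$. Hence so do $\alpha_2$ and $\alpha_3$. At $k=4$ both equal $1$, so $\alpha_4=1$.

For GM_AOS, the values of $r^Tw/(1+a)$ at $k=2$ and $k=3$ are
$$J+1+\xi+\xi^2+o(1)\qquad\text{and}\qquad \frac{(J+\xi(J+1))^2}{J+1}+o(1).$$
These are positive, so the stepsizes depend continuously on $a$. For large $b$, we have $a_4<1$ at $a=1$ and $a_4>1$ at $a=2$. Choose $a$ with $a_4=1$. Then $a=1+o(1)$ and $g_4=-g_0$. Translate the points so that $x_4=-x_0$.

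*The function.* Write $x_k=(\zeta_k,u_k/\sqrt K)$ and $g_k=(-a_k,\sqrt Kv_k)$ for $1\le k\le4$. Put $\eta=b/\sqrt K=\sqrt{2/(J+1)}+o(1)$. Then $\zeta_k=-\frac12+o(1)$, and $-a_k=\zeta_k-\chi$ with the same $\chi=\frac12+o(1)$ for all four indices. Also,
$$u_1=-\tfrac\eta2+o(1),\qquad u_2=(J+\tfrac12)\eta+o(1),\qquad u_3=u_4=\tfrac\eta2+o(1),$$
and $v_k-u_k=-\frac\eta2+o(1)$ for each $k$.

Fix $q'\in(2,q)$ and $\bar\zeta<\frac12$ with $(q'-1)\bar\zeta>\frac12$. For large $b$ there is a smooth even function $h$ with $1\le h''\le q'$ and $h'(\zeta)=\zeta-\chi$ for $\zeta\le-\bar\zeta$. Let $\Phi$ be a fixed smooth function that equals $1$ on the disc of radius $\frac18$ about the origin and vanishes outside the disc of radius $\frac14$. Define
$$E(\zeta,u)=\Phi(\zeta+\tfrac12,u)(c_1u+c_2u^2)+\Phi(\zeta+\tfrac12,u-u_2)\,c_3(u-u_2),$$
where $c_1+2c_2u_k=v_k-u_k$ for $k=1,3$, and $c_3=v_2-u_2$. Then $c_1$ and $c_3$ equal $-\eta/2+o(1)$, and $c_2=o(1)$. Hence $\sup\|\nabla^2E\|=O(J^{-1/2})+o(1)$. Set
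$$F(\zeta,u)=h(\zeta)+\tfrac12u^2+E(\zeta,u)+E(-\zeta,-u),\qquad f(x)=F(x^{(1)},\sqrt Kx^{(2)}).$$
Choose first $J$ and then $b$ large. The four cut-off discs are then disjoint, and $f$ is even and has the prescribed gradients. The eigenvalues of $\nabla^2F$ lie in an arbitrarily small neighbourhood of $[1,q']$. Thus $f$ is strongly convex and $q$-quadratic.

*Periodicity.* We have $s_4=-s_0$ and $y_4=-y_0$. Since $s_3=y_3=(o(1),0)$, GM_AOS has $\ell\ge1-o(1)>z^2$ at $k=5$. Hence $\alpha_5=\alpha_5^{BB_2}=\alpha_1$ for each of the methods. The data that determine all later steps now repeat with a change of sign. Therefore $x_{k+4}=-x_k$ for all $k$. □

**Remark:** The function in Theorem 4.2 is strongly convex with a Lipschitz Hessian, so it satisfies (3.23). Rescaling it shows that the order $1/M$ of the step bound and of the convergence radius in Corollary 3.1 cannot be improved.

## 5. Conclusion and discussion

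The global convergence of truncated approximate optimal stepsizes on convex functions can be guaranteed in terms of the relative variation $q$ of the Hessian, independently of the condition number. For every convex quadratic secant model, the critical value of $q$ under damping $\gamma$ lies within $4$ of $2/\gamma$. Without damping, it lies in $[3/2,2]$ for the short BB method, in $[4/3,2]$ for GM_AOS without its multi-step term, and in $[1.1,2]$ for GM_AOS with its published parameters. When the Hessian is stable only locally, Theorem 3.2 replaces the line search by an explicit bound on the step length.

The exact undamped thresholds remain open. Case I gives no result at $\gamma=1$, and we do not know whether every undamped model tolerates some $q>1$. Our rates have the order of steepest descent, so they do not account for the faster convergence observed in [7].
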